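# One Step Does Not Identify the Drift of a Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the drift of a scalar diffusion with known constant noise is determined by the law of the process after one step from a fixed state. The question decides whether two-step neighbourhoods, introduced for the study of Bayesian consistency in Markov models, are needed for discretely observed diffusions. We show that they are. For every interval, sampling lag and interior starting point, there are arbitrarily many smooth drifts with exactly the same law after one step. The resulting chains are uniformly ergodic, and their invariant laws can be made nearly mutually singular. We then consider, on a compact interval, Gaussian priors on $C^r$ whose Cameron–Martin space contains $C^{r+1}$, such as integrated Brownian motion. For independent one-step runs from a fixed interior state, the posterior is inconsistent on a set of drifts of positive prior probability. For two-step runs, it is consistent at almost every drift under the prior.

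*AMS subject classifications:* Primary 62M05; secondary 62G20, 60J60, 35R30.

*Keywords:* Discretely observed diffusion; Gaussian prior; identifiability; posterior consistency; transition density.

## 1 Introduction

Let $\mathcal X$ be a closed interval of positive length, bounded or not, and let

$$\mathrm dY_t=b(Y_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t, \tag{1}$$

with reflection at the finite endpoints of $\mathcal X$. The drift $b$ is continuous, and $\exp\int b$ is assumed integrable, so there is an invariant density $g_b$ with $b=g_b'/g_b$. Recording the process at a fixed lag $\Delta>0$ produces a Markov chain, with transition density $f_b(y|x)$. We call $f_b(\cdot|x)$ the *row* of $f_b$ at $x$.

Any statement of posterior consistency for such a chain requires neighbourhoods of a transition density. Write $H^2(p_1,p_2)=1-\int\sqrt{p_1p_2}$. Ghosal and Tang [2006] use

$$\tilde d(f_1,f_2)=\inf_x H^2\big(f_1(\cdot|x),f_2(\cdot|x)\big),$$

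which vanishes as soon as $f_1$ and $f_2$ have one row in common. Antoniano-Villalobos and Walker [2015] replace it by

$$d(f_1,f_2)=\inf_x H\big(\bar f_1(\cdot,\cdot|x),\bar f_2(\cdot,\cdot|x)\big),\qquad \bar f(z,y|x)=f(z|y)f(y|x).$$

Their reason for adding a step is the autoregression $N(\theta x,1)$, whose row at $0$ does not depend on $\theta$. Among the intended applications, they single out discretely observed diffusions.

For diffusions, however, the motivating example disappears. If $b(x)=-\theta x$ on $\mathbb R$, with $\theta>0$, then

$$f_b(\cdot|x)=N\big(e^{-\theta\Delta}x,\ (1-e^{-2\theta\Delta})/\theta\big),$$

and the variance of any row determines $\theta$. The rows of a general transition density can be chosen separately, but a path of (1) may visit every part of $\mathcal X$ before time $\Delta$. A single row therefore feels the whole drift. It is also one function of one variable, as the drift is. This suggests the question studied here: *does a diffusion need the second step, or does one row already determine the drift?*

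Results on low frequency inference for diffusions use the whole transition operator; see Gobet et al. [2004], van der Meulen and van Zanten [2013] and Nickl and Söhl [2017]. Guan et al. [2025] identify gradient drifts from the evolution of the marginal laws over time, away from equilibrium. With a single time, one has a parabolic inverse problem with final data. For such problems, Isakov [1991] proves uniqueness under monotonicity assumptions, and Bouchouev and Isakov [1997] obtain partial uniqueness results for an unknown volatility.

The closest probabilistic work is that of Ekström et al. [2013] and Noble [2013], who construct a driftless generalized diffusion with a given law at a given time. The former also exhibit two such processes with the same law, only one of which is a martingale. We borrow their use of finite chains and of topological degree. In those papers the scale is known and the speed measure is sought. Here the noise is known, so speed and scale both change with the unknown drift. We know of no earlier example of two drifts in (1) with a common row.

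Theorem 2.1 shows that any finite number of smooth drifts can share a row, and that the invariant laws of these drifts can be nearly concentrated on disjoint intervals. The set of rows with this property has interior points. Thus $\tilde d$ fails to separate uniformly ergodic diffusions with entirely different long run behaviour, while $d$ does separate them.

Theorem 3.1 shows that the failure is visible to standard priors. Suppose $\mathcal X$ is compact and the process is repeatedly started at the same interior state. Under an integrated Brownian motion prior, with positive prior probability, one observation per run leaves the posterior permanently divided among these different behaviours. Two observations per run give consistency at almost every drift.

Section 2 constructs the drifts. Section 3 contains the results on the posterior. Section 4 gives some illustrations, and Section 5 discusses what remains open.

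## 2 Diffusions with a common row

The construction has three stages: tridiagonal matrices, birth and death chains, and diffusions. The mechanism is already present in the first. Paths which overshoot a state and return to it at the last moment can dominate its probability, and so hide what that probability would otherwise reveal.

### 2.1 Preliminaries and notation

Replacing $Y_t$ by $Y_{\Delta t}/\sqrt\Delta$ changes only the interval and the drift, so in all proofs we take $\Delta=1$.

A point is *regular* for a $C^1$ map between spaces of the same finite dimension if the derivative there is invertible. We repeatedly use the following consequence of the inverse function theorem.

**(P)** *Suppose a sequence of maps converges locally uniformly, together with first derivatives, and the limit takes one value at $k$ regular points. Then the maps eventually take that value at $k$ regular points, which converge to the original ones.*

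For holomorphic maps, uniform convergence on complex compact sets is enough. A smooth invertible change of coordinates in the target affects neither regularity nor equality of values.

For $v\in\mathbb R^N$ and $\theta\in[0,\infty)^{N-1}$, let $Q_\theta(v)$ be the tridiagonal matrix with diagonal $v$, superdiagonal $\theta$ and subdiagonal entries equal to $1$. With $e_i$ the standard basis vectors, put

$$\Phi_\theta(v)=e^{Q_\theta(v)}e_1 .$$

The cofactor formula gives $[(\lambda-Q_\theta(v))^{-1}]_{N1}=1/\det(\lambda-Q_\theta(v))$.

### 2.2 Tridiagonal matrices

We first find the effect of appending a state with a very large diagonal entry.

**Lemma 2.1.** *Let $Q=Q_\theta(v)$ have size $n$, and fix $\gamma>0$. Put $\lambda=L+s$ and $\kappa=L^\gamma e^{-L}$. Write $\Phi_{(\theta,\kappa)}(v,\lambda)=(x,x_*)$, with $x$ of length $n$, and set $\tau=\kappa x_*$. As $L\to\infty$, uniformly for $(v,s)$ in compact subsets of $\mathbb C^{n+1}$,*

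$$\tau=\frac{L^\gamma e^s}{\det(\lambda-Q)}+O(e^{-L/2}),\qquad x=\Phi_\theta(v)+\tau(\lambda-Q)^{-1}e_n+O(e^{-L/2}).$$

*Proof.* The vector $(x,x_*)$ is the value at time $1$ of the solution of

$$x(t)=e^{tQ}e_1+\kappa\int_0^te^{(t-u)Q}e_n\,x_*(u)\,\mathrm du,\qquad x_*(t)=\int_0^te^{\lambda(t-u)}x_n(u)\,\mathrm du .$$

Let $Z=\sup_{t\le1}e^{-Lt}|x_*(t)|$. The first equation gives $x(t)=e^{tQ}e_1+O(\kappa Ze^{Lt})$. The second then gives

$$e^{-\lambda t}x_*(t)=\int_0^t\big[e^{u(Q-\lambda)}\big]_{n1}\mathrm du+O(\kappa Z)=\frac1{\det(\lambda-Q)}+O(e^{-Lt}+\kappa Z).$$

Hence $Z=O(1)$ and $x_*(t)=e^{\lambda t}/\det(\lambda-Q)+O(L^\gamma)$. This proves the formula for $\tau$. The formula for $x$ follows by substitution in the first equation, since $\int_0^1e^{(1-u)Q}e^{\lambda u}\mathrm du=(\lambda-Q)^{-1}(e^\lambda-e^Q)$. □

**Lemma 2.2.** *For every $k\ge2$ there are $N$, $\theta\in(0,\infty)^{N-1}$ and regular points $v^1,\dots,v^k$ of $\Phi_\theta$ with a common image, such that the sums $\Sigma^l=\sum_iv^l_i$ are strictly increasing in $l$.*

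*Proof.* We begin with $k=2$. Let $n=2$ and $\theta_1=1$, and write $\Phi=(\Phi_1,\Phi_2)$ for the corresponding map. Here

$$\det(L-Q)=(L-v_1)(L-v_2)-1,\qquad (L-Q)^{-1}e_2=\frac{(1,\ L-v_1)^\top}{\det(L-Q)} .$$

Lemma 2.1, with $s=0$ and $\gamma=9/2$, gives

$$\big(x_1-L^{1/2},\ L^{-1/2}x_2-L\big)\longrightarrow\big(\Phi_1(v_1,v_2),\ v_1+2v_2\big). \tag{2}$$

On the line $(v_1,v_2)=(2t,-t)$, with $\omega=(1+9t^2/4)^{1/2}$,

$$\Phi_1=e^{t/2}\Big(\cosh\omega+\frac{3t}{2\omega}\sinh\omega\Big)\ge\frac{e^{|t|}}{4\omega^2}.$$

This tends to infinity as $t\to\pm\infty$. By Sard's theorem, some value is taken at two points $t^-<t^+$ where the derivative does not vanish. These give regular points of the limit in (2), with a common image and different sums.

Fix a large $L=L_1$, and let $\theta_2$ be the corresponding $\kappa$. From now on $\Phi$ denotes the map of size $3$ with superdiagonal $(1,\theta_2)$. By (P), the map $(v_1,v_2)\mapsto(\Phi_1,\Phi_2)(v_1,v_2,L_1)$ has two regular points $(v_1^\pm,v_2^\pm)$ with a common image and different sums.

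The third coordinates of the images need not agree, and a fourth state will hide the discrepancy. Apply Lemma 2.1 with $n=3$ and $\gamma=11/2$. The Neumann series gives

$$(\lambda-Q)^{-1}e_3=\big(0,\ \theta_2L^{-2},\ L^{-1}+(v_3-s)L^{-2}\big)^\top+O(L^{-3}).$$

Since $L^{-5/2}\tau\to e^s$, it follows that

$$\Big(x_1,\ x_2-\frac{\theta_2\tau}{L^2},\ \frac{L^2x_3}{\tau}-L,\ \frac{\tau}{L^{5/2}}\Big)\longrightarrow\big(\Phi_1(v),\ \Phi_2(v),\ v_3-s,\ e^s\big).$$

The left side is an invertible function of $(x,x_*)$ on $\{x_*>0\}$. The right side takes the same value at the regular points $(v_1^\pm,v_2^\pm,L_1,0)$. So (P) proves the case $k=2$.

For the induction, let $(N,\theta)$ serve for $k$. Let $\theta'$ and $v'^{\pm}$ serve for $2$, with $v'^+$ having the larger sum. Consider the matrix with superdiagonal $(\theta,0,\theta')$ and diagonal $(v,L+v')$, where $L$ is added to each entry of $v'$. The first $N$ coordinates of the associated map are $\Phi_\theta(v)$. The others are

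$$\int_0^1e^{(1-t)(L+Q_{\theta'}(v'))}e_1\,\big[e^{tQ_\theta(v)}\big]_{N1}\,\mathrm dt .$$

The last factor is $t^{N-1}/(N-1)!+O(t^N)$. Therefore this vector, multiplied by $L^Ne^{-L}$, converges to $\Phi_{\theta'}(v')$. Apply (P) to the $k+1$ points

$$(v^1,v'^-),\ \dots,\ (v^k,v'^-),\ (v^k,v'^+),$$

whose sums are strictly increasing. Fix $L$, and apply (P) again to replace the zero in the superdiagonal by a small positive number. □

### 2.3 Birth and death chains

Let $\varphi(z)=z/(1-e^{-z})$, with $\varphi(0)=1$. This is an increasing diffeomorphism of $\mathbb R$ onto $(0,\infty)$, and

$$\varphi(-z)=e^{-z}\varphi(z),\qquad\varphi(z)-\varphi(-z)=z .$$

Fix a positive probability vector $\mu=(\mu_1,\dots,\mu_K)$ and positive numbers $\rho_1,\dots,\rho_{K-1}$. For $z\in\mathbb R^{K-1}$, consider the continuous time chain on $\{1,\dots,K\}$ which jumps from $i$ to $i+1$ at rate $a_i$, and from $i+1$ to $i$ at rate $c_i$, where

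$$a_i=\frac{\varphi(z_i)}{\rho_i\mu_i},\qquad c_i=\frac{\varphi(-z_i)}{\rho_i\mu_{i+1}}=a_i\,\frac{\mu_i}{\mu_{i+1}}\,e^{-z_i}. \tag{3}$$

Rates of this form appear in the discretization of Scharfetter and Gummel [1969]. Section 2.4 shows why they correspond to an unknown drift with known noise.

Let $P(z)$ be the law at time $1$ of the chain started at state $1$, viewed as a point in the hyperplane of vectors with sum one. Let $\pi(z)$ be the invariant law, so that $\pi_{i+1}/\pi_i=a_i/c_i$.

**Lemma 2.3.** *For every $k\ge2$ and $\epsilon>0$ there are $K=N+k$, $\mu$, $\rho$ and regular points $z^1,\dots,z^k$ of $P$ such that*

$$P(z^l)=\mu\quad\text{and}\quad\pi_{N+l}(z^l)>1-\epsilon,\qquad l=1,\dots,k .$$

*Proof.* Take $N$, $\theta$ and $v^l$ from Lemma 2.2. Their common image $u$ has positive entries, because $Q_\theta(v)$ has positive entries on both sides of the diagonal.

*The first $N$ states.* For large $D$, set

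$$\mu_i=e^{-D}D^{i-1}u_i\quad(i\le N),\qquad z_i^*=\log\frac{Du_i}{\theta_iu_{i+1}},\quad\rho_i=\frac{\varphi(z_i^*)}{D\mu_i}\quad(i<N).$$

Use $v$ as the parameter, through $a_i=D-v_i$ for $i\le N$. For $i<N$ we then have $\varphi(z_i)=\varphi(z_i^*)(1-v_i/D)$. Now $\varphi(z_i^*)=O(\log D)$, and $\varphi'(z)\to1$ as $z\to\infty$. So, as $D\to\infty$,

$$z_i-z_i^*\to0,\qquad a_ic_i=\theta_i(1-v_i/D)^2e^{z_i^*-z_i}\to\theta_i,\qquad c_i\to0,$$

locally uniformly in $v$, together with first derivatives.

For the moment, make state $N+1$ absorbing. Write the probability of state $i\le N$ at time $t$ as $e^{-Dt}a_1\cdots a_{i-1}x_i(t)$. The forward equation becomes $\dot x=\tilde Qx$, where $\tilde Q$ has superdiagonal $(a_ic_i)$, diagonal $(v_i-c_{i-1})$ with $c_0=0$, and unit subdiagonal. Consequently

$$(u_iP_i/\mu_i)_{i\le N}\longrightarrow\Phi_\theta(v),$$

together with first derivatives. By (P), the equations $P_i=\mu_i$, $i\le N$, have regular solutions $v^l(D)\to v^l$.

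Let $\sigma$ be the absorption time under $v^l(D)$. Its Laplace transform is $a_1\cdots a_N/\det(\lambda+D-\tilde Q)$. Thus $\sigma$ is distributed as a sum of independent exponential variables with rates $D-\alpha_i$, where the $\alpha_i$ are the eigenvalues of $\tilde Q$. These are real and bounded, and their sum tends to $\Sigma^l$. Hence

$$\mathbb E\sigma=\frac ND+\frac{\Sigma^l}{D^2}+o(D^{-2}),\qquad\mathbb E\sigma^2=\frac{N(N+1)}{D^2}+O(D^{-3}),\qquad\mathbb E\sigma^3=O(D^{-3}).$$

Put $I_0^l=1$, and for $1\le j<k$ put

$$I_j^l=\mathbb E(1-\sigma)_+^j,\qquad y_j^l=jI_{j-1}^l/I_j^l .$$

For all $x\ge0$ we have $(1-x)_+^j=1-jx+\binom j2x^2+O(x^3)$. Therefore

$$\log y_j^l=C_j(D)+\Sigma^l/D^2+o(D^{-2}),$$

with $C_j(D)$ independent of $l$. Fix $D$ so large that $\sum_{i\le N}\mu_i<1$ and $y_j^1<\dots<y_j^k$ for each $j$. Choose thresholds $\bar y_j\in(y_j^j,y_j^{j+1})$.

*The last $k$ states.* For small $\delta>0$ and $1\le j<k$, set $\mu_{N+1+j}=\delta^j$, and let $\mu_{N+1}$ be the remaining mass. Set

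$$\rho_N=\frac1{\delta\mu_N},\qquad\rho_{N+j}=\frac{\log(1/\delta)}{\delta\,\bar y_j\,\mu_{N+j}} .$$

Use $y\in(0,\infty)^{k-1}$ as the further parameter, through $a_{N+j}=\delta y_j$. Then

$$\varphi(z_N)=a_N/\delta,\qquad\varphi(z_{N+j})=(y_j/\bar y_j)\log(1/\delta).$$

By (3), as $\delta\to0$, the rates $c_N,\dots,c_{K-1}$ and their derivatives in $(v,y)$ tend to zero locally uniformly. Moreover,

$$c_{N+j}\asymp\delta^{\,y_j/\bar y_j}. \tag{4}$$

In the forward equation, divide the probability of state $N+1+j$ by $\delta^j$, and call the result $\hat P_j$. The coefficients of the equation then converge, with their derivatives in $(v,y)$. In the limit, the first $N+1$ states evolve as in the absorbed chain, and $\mathrm d\hat P_j/\mathrm dt=y_j\hat P_{j-1}$ for $j\ge1$. At time $1$ this gives

$$\hat P_j=y_1\cdots y_j\,\mathbb E(1-\sigma)_+^j/j!\,.$$

The limit of $(v,y)\mapsto(P_1,\dots,P_N,\hat P_1,\dots,\hat P_{k-1})$ is thus block triangular. It takes the value $(\mu_1,\dots,\mu_N,1,\dots,1)$ at each of the regular points $(v^l(D),y^l)$. By (P), for small $\delta$ we obtain regular solutions $z^l$ of $P(z)=\mu$.

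For these solutions, the ratios between $\pi_1,\dots,\pi_N$ stay bounded as $\delta\to0$, while $\pi_{N+1}/\pi_N\to\infty$. By (4),

$$\pi_{N+j+1}/\pi_{N+j}\asymp\delta^{\,1-y_j/\bar y_j}.$$

For the $l$th solution, this tends to infinity if $j<l$ and to zero if $j\ge l$. Hence $\pi_{N+l}(z^l)\to1$. □

### 2.4 From chains to diffusions

Approximating the chains would give only approximately equal rows. To keep exact equality, we write the problem as a fixed point equation which covers both chains and diffusions. We use the classical description by speed and scale measures; see Kotani and Watanabe [1982].

A *string* will mean a triple $S=(\eta,A,\xi_0)$. Here $\eta>0$, and $A$ is the distribution function of a probability measure on $[0,1]$, with $0<A<1$ on $(0,1)$. The point $\xi_0\in[0,1)$ satisfies $0<A(\xi_0)<1$. Two kinds of string are needed.

*Density strings.* Let $x_0$ be an interior point of $\mathcal X$. Let $p$ be a positive continuous density on $\mathcal X$, with distribution function $F$, such that $\eta=\int F(1-F)/p$ is finite. Define

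$$\xi(x)=\frac1\eta\int_{\inf\mathcal X}^x\frac{F(1-F)}p,\qquad A(\xi(x))=F(x),\qquad\xi_0=\xi(x_0).$$

*Chain strings.* Given $\mu$ and $\rho$, let $q_i=\mu_1+\dots+\mu_i$. Define $\eta$ and nodes $0=\zeta_1<\dots<\zeta_K=1$ by

$$\eta(\zeta_{i+1}-\zeta_i)=\rho_iq_i(1-q_i).$$

Let $A$ have mass $\mu_i$ at $\zeta_i$, and let $\xi_0=0$.

For $w\in C[0,1]$, define a probability measure $m$ and a measure $s$ by

$$\mathrm dm=\frac{e^{-w}}Z\,\mathrm dA,\qquad\mathrm ds=\frac{Z\eta e^{w}}{A(1-A)}\,\mathrm d\xi,\qquad Z=\int e^{-w}\mathrm dA . \tag{5}$$

For a density string, these become $g\,\mathrm dx$ and $\mathrm dx/g$ on $\mathcal X$, where $g=p\,e^{-w\circ\xi}/Z$. When $g$ is $C^1$, they are the speed and scale measures of (1) with $b=g'/g$. Finite endpoints are reflecting, and infinite endpoints are entrance boundaries because $\eta<\infty$. For a chain string, (5) describes the chain with rates $1/(m\{\zeta_i\}s_i)$ from $i$ to $i+1$ and $1/(m\{\zeta_{i+1}\}s_i)$ from $i+1$ to $i$, where $s_i=s(\zeta_i,\zeta_{i+1})$.

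Let $\psi_\lambda$ and $\chi_\lambda$ solve

$$\psi_\lambda(\xi)=1+\lambda\int_0^\xi\mathrm ds(\zeta)\int_{[0,\zeta]}\psi_\lambda\,\mathrm dm,\qquad\chi_\lambda(\xi)=1+\lambda\int_\xi^1\mathrm ds(\zeta)\int_{(\zeta,1]}\chi_\lambda\,\mathrm dm . \tag{6}$$

Suppose $\|w\|_\infty\le R$, and let $s'=\mathrm ds/\mathrm d\xi$. Then $m[0,\zeta]s'(\zeta)$ for $\zeta<\xi_0$, and $m(\zeta,1]s'(\zeta)$ for $\zeta>\xi_0$, are bounded by

$$M=e^{4R}\eta/\min\{A(\xi_0),1-A(\xi_0)\}. \tag{7}$$

Successive approximation therefore expands $\psi_\lambda$ on $[0,\xi_0]$, and $\chi_\lambda$ on $[\xi_0,1]$, in powers of $\lambda$. The $j$th coefficients are nonnegative, at most $M^j/j!$, and largest at $\xi_0$. Put

$$\phi_\lambda(\xi)=\psi_\lambda(\xi\wedge\xi_0)\,\chi_\lambda(\xi\vee\xi_0),\qquad\mathcal E(\lambda)=\int\phi_\lambda\,\mathrm dm .$$

The Wronskian of $\psi_\lambda$ and $\chi_\lambda$ with respect to $s$ is $\lambda\mathcal E(\lambda)$. So the resolvent of the diffusion or chain started at $\xi_0$ has density $\phi_\lambda/(\lambda\mathcal E(\lambda))$ with respect to $m$. This is the usual Green function formula [Borodin and Salminen, 2002, Chapter II].

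**Lemma 2.4.** *The function $\log\mathcal E$ is nondecreasing and concave on $[0,\infty)$, and vanishes at $0$. If $|\arg\lambda|\le3\pi/4$ and $t=|\lambda|$, then*

$$|\mathcal E(\lambda)|\ge\frac1{\mathcal E(t)},\qquad\sup_\xi\Big|\frac{\phi_\lambda(\xi)}{\mathcal E(\lambda)}\Big|\le\frac{\mathcal E(t)^3}{m[0,\xi_0]\;m(\xi_0,1]} .$$

*Proof.* The function $\mathcal E$ is entire and of exponential type, has nonnegative Taylor coefficients, and satisfies $\mathcal E(0)=1$. If $\mathcal E(\lambda)=0$, then $\psi_\lambda$ and $\chi_\lambda$ are proportional. Thus $\psi_\lambda$ is Lipschitz on $[0,1]$ and has $m$-integral zero. Integration by parts gives

$$\lambda\int|\psi_\lambda|^2\,\mathrm dm=-\int|\mathrm d\psi_\lambda/\mathrm ds|^2\,\mathrm ds,$$

so $\lambda<0$. By Hadamard's theorem, $\mathcal E(\lambda)=e^{c\lambda}\prod_j(1+\lambda/\lambda_j)e^{-\lambda/\lambda_j}$, with $\lambda_j>0$. Letting $t\to\infty$ in $(\log\mathcal E)'(t)\ge0$ shows that $\sum_j1/\lambda_j\le c$. Hence

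$$\mathcal E(\lambda)=e^{c'\lambda}\prod_j(1+\lambda/\lambda_j),\qquad c'\ge0 .$$

This gives concavity. It also gives the first bound, since in the sector $|1+\lambda|^2\ge1-\sqrt2\,t+t^2\ge(1+t)^{-2}$. For the second bound, use $|\phi_\lambda|\le\psi_t(\xi_0)\chi_t(\xi_0)$ together with

$$\mathcal E(t)\ge\chi_t(\xi_0)\,m[0,\xi_0],\qquad\mathcal E(t)\ge\psi_t(\xi_0)\,m(\xi_0,1].\qquad\square$$

Let $\Gamma$ be the boundary of $\{|\lambda|\ge1,\ |\arg\lambda|\le3\pi/4\}$, oriented upwards. Suppose that, for some constant $C$,

$$\mathcal E(t)\le Ce^{t/5}\qquad(t\ge0). \tag{8}$$

Since $3/5<1/\sqrt2$, Lemma 2.4 shows that the integrals

$$h_j(\xi)=\frac1{2\pi i}\int_\Gamma\lambda^{j-1}e^\lambda\,\frac{\phi_\lambda(\xi)}{\mathcal E(\lambda)}\,\mathrm d\lambda,\qquad j\ge0, \tag{9}$$

converge uniformly and define real continuous functions. From (6),

$$\frac{\mathrm d\phi_\lambda}{\mathrm ds}=\lambda\int_{[0,\xi]}\phi_\lambda\,\mathrm dm-\lambda\mathcal E(\lambda)\mathbf 1(\xi>\xi_0).$$

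By Cauchy's theorem, therefore,

$$\int h_0\,\mathrm dm=1,\qquad\int h_1\,\mathrm dm=0,\qquad\frac{\mathrm dh_j}{\mathrm ds}=\int_{[0,\xi]}h_{j+1}\,\mathrm dm . \tag{10}$$

For the diffusion or chain started at $\xi_0$, the measure $h_0\,\mathrm dm$ is the law at time $1$, and $h_1\,\mathrm dm$ is its time derivative. Indeed, the generator $\mathcal L$ is self-adjoint and nonpositive on $L^2(m)$, so

$$\mathcal L^je^{\mathcal L}=\frac1{2\pi i}\int_\Gamma\lambda^je^\lambda(\lambda-\mathcal L)^{-1}\mathrm d\lambda .$$

Applied to a bounded function, this integral converges in the graph norm of $\mathcal L$, for which evaluation at $\xi_0$ is continuous.

Our fixed point map is

$$\Psi(w)(\xi)=\eta\int_0^\xi\frac{U(\zeta)}{A(\zeta)(1-A(\zeta))}\,\mathrm d\zeta,\qquad U(\zeta)=\int_{[0,\zeta]}h_1\,\mathrm dm . \tag{11}$$

We write $S_n\to S$ if $\eta_n\to\eta$, $\xi_{0,n}\to\xi_0$, $A_n\to A$ weakly, and $A_n(\xi_{0,n})$ stays away from $0$ and $1$.

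**Lemma 2.5.** *Let $S_n\to S_*$, where $S_*$ is a chain string, and let $R>0$. For all large $n$, the corresponding maps $\Psi_n$ and $\Psi_*$ are defined and continuous on $\{\|w\|_\infty\le R\}$. Their values vanish at $0$ and have a common Lipschitz constant. If $w_n\to w$ in this ball, then $\Psi_n(w_n)\to\Psi_*(w)$.*

*Proof.* Let $w_n\to w$. Then $m_n\to m$ weakly and $s_n'\to s'$ almost everywhere, and the constants (7) are bounded. By induction and dominated convergence in (6), the coefficients of $\psi_\lambda(\cdot\wedge\xi_{0,n})$ and $\chi_\lambda(\cdot\vee\xi_{0,n})$ converge uniformly. The bounds $M^j/j!$ then show that, for each $\lambda$, $\phi_\lambda$ converges uniformly and $\mathcal E(\lambda)$ converges.

Next we verify (8) uniformly. The $j$th coefficient of $\mathcal E$ is an integral against $j$ copies of $s$ and $j+1$ copies of $m$. Showing the dependence on $w$ by a subscript, we have

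$$\mathcal E_{n,w}(t)\le e^{2R}\,\mathcal E_{n,0}(e^{4R}t),$$

and likewise for $S_*$. The function $\mathcal E_{*,0}$ is a polynomial, so there is $t_0>0$ with $\log\mathcal E_{*,0}(t_0)<e^{-4R}t_0/5$. The same inequality holds for $\mathcal E_{n,0}$ when $n$ is large. By monotonicity and concavity,

$$\log\mathcal E_{n,0}(t)\le e^{-4R}(t+t_0)/5\qquad(t\ge0).$$

So (8) holds with one constant on the whole ball.

By Lemma 2.4 and dominated convergence in (9), the functions $h_1$ are uniformly bounded, and they converge uniformly along $w_n\to w$. Since $\int h_1\,\mathrm dm=0$,

$$|U|\le e^{2R}\|h_1\|_\infty\min(A,1-A).$$

The integrands in (11) are thus uniformly bounded and converge almost everywhere. This proves the Lipschitz bound and the convergence. The same argument with a fixed string proves continuity. □

**Lemma 2.6.** *(i) Consider the string of a density $p$ of class $C^{r+1}$, where $0\le r\le\infty$. If (8) holds at $w$ and $\Psi(w)=w$, then $g=p\,e^{-w\circ\xi}/Z$ is of class $C^{r+1}$, and $b=g'/g$ satisfies $f_b(\cdot|x_0)=p$.*

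*(ii) Consider the string of $(\mu,\rho)$. Each regular solution $z$ of $P(z)=\mu$ gives an isolated fixed point of $\Psi$, with Leray–Schauder index $\pm1$, at which $m\{\zeta_i\}=\pi_i(z)$.*

*Proof.* (i) By (5), (10) and (11), $\mathrm dh_0/\mathrm d\xi=Ze^w\,\mathrm dw/\mathrm d\xi$. So $h_0-Ze^w$ is constant. Both terms have $m$-integral one, hence the constant is zero. Viewing the $h_j$ as functions of $x$, we get

$$h_0g=p,\qquad h_j'(x)=\frac1{g(x)}\int_{\inf\mathcal X}^xh_{j+1}\,g . \tag{12}$$

If all the $h_j$ are $C^i$, with $i\le r+1$, then $g=p/h_0$ is $C^i$, and so all the $h_j$ are $C^{i+1}$. By induction, $g$ is $C^{r+1}$. The diffusion with drift $g'/g$ has density $h_0g=p$ at time $1$.

(ii) The map $\Psi$ takes values in the finite dimensional space $V$ of continuous functions which vanish at $0$ and are affine between nodes. On $V$ use the coordinates $z_i=w(\zeta_i)-w(\zeta_{i+1})$. For $w\in V$,

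$$m\{\zeta_i\}=\mu_ie^{-w(\zeta_i)}/Z,\qquad s_i=Z\rho_ie^{w(\zeta_i)}/\varphi(z_i).$$

The rates of the chain are therefore exactly (3), and $m$ is its invariant law.

On $(\zeta_i,\zeta_{i+1})$ the forward equation gives $U=c_iP_{i+1}-a_iP_i$. Also, $z_i=\rho_i(a_i\mu_i-c_i\mu_{i+1})$ by (3). Hence the $i$th coordinate of $w-\Psi(w)$ is

$$\rho_i\big\{a_i(\mu_i-P_i)-c_i(\mu_{i+1}-P_{i+1})\big\}.$$

The linear map $x\mapsto(a_ix_i-c_ix_{i+1})_{i<K}$ has kernel spanned by $\pi$, so it is invertible on vectors with sum zero. A regular solution of $P(z)=\mu$ is thus a regular zero of $w-\Psi(w)$ on $V$. For a map with values in $V$, the Leray–Schauder index equals the Brouwer index on $V$ [Deimling, 1985, Section 8]. □

### 2.5 The common row

We can now answer the question of Section 1.

**Theorem 2.1.** *Let $x_0$ be an interior point of $\mathcal X$, and let $\Delta>0$, $k\ge2$ and $0<\epsilon<1/2$. There are a positive $C^\infty$ density $p^*$, a number $\delta>0$ and disjoint compact intervals $J_1,\dots,J_k\subset\mathcal X$ with the following property.*

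*For every density $p$ of class $C^{r+1}$, $0\le r\le\infty$, with $\sup|p/p^*-1|\le\delta$, there are drifts $b_1,\dots,b_k$ of class $C^r$ such that*

$$f_{b_l}(\cdot|x_0)=p\quad\text{and}\quad\int_{J_l}g_{b_l}>1-\epsilon,\qquad l=1,\dots,k .$$

*Each $g_{b_l}$, with distribution function $G_l$, satisfies $\int G_l(1-G_l)/g_{b_l}<\infty$.*

*Proof.* Take $\mu$, $\rho$ and $z^l$ from Lemma 2.3. Let $S_*$ be the chain string, with fixed points $w^1,\dots,w^k$.

We first construct smooth densities $p_n^*$ whose strings converge to $S_*$. Put $\bar q=\mu_1/2$. A smooth positive function $\vartheta$ on $(0,1)$ defines a density through

$$F^{-1}(q)=x_0+\int_{\bar q}^q\vartheta,\qquad p(F^{-1}(q))=1/\vartheta(q).$$

This density lives on $\mathcal X$ provided

$$\int_0^{\bar q}\vartheta=x_0-\inf\mathcal X,\qquad\int_{\bar q}^1\vartheta=\sup\mathcal X-x_0 . \tag{13}$$

With $\nu(\mathrm dq)=q(1-q)\vartheta(q)^2\mathrm dq$, its string has $\eta=\nu(0,1)$ and $\xi(F^{-1}(q))=\nu(0,q)/\eta$.

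Let $\beta\ge0$ be smooth and compactly supported, with $\int\beta^2=1$. For large $n$, take

$$\vartheta_n(q)=\frac1n+\sum_{i<K}\sqrt{n\rho_i}\,\beta\big(n(q-q_i)\big)+\vartheta_n^-(q)+\vartheta_n^+(q).$$

The first two terms have integrals tending to zero, and the last two are chosen to satisfy (13). The function $1/(q\log(1/q))$ is not integrable at $0$, whereas $q$ times its square is. Smooth truncations of small multiples of it therefore provide $\vartheta_n^-\ge0$, vanishing outside $(0,\bar q)$, with any prescribed integral in $(0,\infty]$ and with $\int q(\vartheta_n^-)^2\to0$. When the prescribed integral is finite we take compact support, so that $p_n^*$ is smooth and positive up to the endpoint. The function $\vartheta_n^+$ is chosen in the same way near $1$.

Then $\nu_n$ converges weakly to the measure with mass $\rho_iq_i(1-q_i)$ at $q_i$, for $i<K$. Consequently, with $q_0=0$,

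$$\xi_n^*\big((F_n^*)^{-1}(q)\big)\to\zeta_i\quad\text{locally uniformly for }q\in(q_{i-1},q_i), \tag{14}$$

and the strings of $p_n^*$ converge to $S_*$. Choose $\alpha>0$ so small that $\pi_{N+l}(z^l)(1-2\alpha/\mu_{N+l})>1-\epsilon$ for all $l$, and put

$$J_{n,l}=(F_n^*)^{-1}\big([q_{N+l-1}+\alpha,\ q_{N+l}-\alpha]\big).$$

Now let $p_n$ be any $C^1$ densities with $\sup|p_n/p_n^*-1|\le1/n$. The ratios $F_n/F_n^*$ and $(1-F_n)/(1-F_n^*)$ tend to one uniformly. So $\xi_n-\xi_n^*\to0$ uniformly, and the strings of $p_n$ also converge to $S_*$.

Take a closed ball $B_l\subset C[0,1]$ around $w^l$ containing no other fixed point of $\Psi_*$. By Lemma 2.5 and the Arzelà–Ascoli theorem, $\Psi_n$ and $\Psi_*$ are compact maps on $B_l$ for large $n$. Suppose that, along a subsequence,

$$w_n=t_n\Psi_n(w_n)+(1-t_n)\Psi_*(w_n),\qquad w_n\in B_l,\quad t_n\in[0,1].$$

The $w_n$ are then relatively compact, and every limit point is a fixed point of $\Psi_*$. Hence $w_n\to w^l$. In particular, for large $n$ this homotopy has no fixed point on the boundary of $B_l$. By homotopy invariance of the degree and Lemma 2.6(ii), $\Psi_n$ has a fixed point $w_{n,l}\in B_l$, and $w_{n,l}\to w^l$.

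Lemma 2.6(i) turns $w_{n,l}$ into a drift of the required smoothness, with row $p_n$ at $x_0$. Its invariant density is $p_ne^{-w_{n,l}\circ\xi_n}/Z$. This lies between two constant multiples of $p_n$, which gives the last assertion of the theorem. By (14), its mass on $J_{n,l}$ tends to $\pi_{N+l}(z^l)(1-2\alpha/\mu_{N+l})$.

We have shown that, for every sequence $p_n$ as above, the conclusion holds for all large $n$. It follows that some $n$ serves with $p^*=p_n^*$, $\delta=1/n$ and $J_l=J_{n,l}$. Otherwise we could select a failing $p_n$ for each $n$. □

**Corollary 2.1.** *The transition densities $f_l=f_{b_l}$ in Theorem 2.1 are uniformly ergodic, and*

$$\tilde d(f_l,f_{l'})=0<d(f_l,f_{l'})\qquad(l\ne l').$$

*Proof.* The common row gives $\tilde d=0$.

Under $b_l$, the expected time to reach $a$ from $x<a$ is $\int_x^aG_l/g_{b_l}$, and there is a similar formula from the right. So there is a compact interval $J$ which is reached from every state in expected time at most $1/4$. It is then reached by time $1/2$ with probability at least $1/2$. By the strong Markov property,

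$$\inf_xf_l(y|x)\ge\underline f_l(y),$$

where $\underline f_l(y)>0$ is half the minimum of the transition density to $y$, over starting points in $J$ and times in $[1/2,1]$. This is Doeblin's condition.

The Cauchy–Schwarz inequality, used as in Lemma 2.1 of Antoniano-Villalobos and Walker [2015], now gives

$$d^2(f_l,f_{l'})\ge\frac12\int H^2\big(f_l(\cdot|y),f_{l'}(\cdot|y)\big)\,\underline f_l(y)\,\mathrm dy .$$

The right side is positive, since transition densities with almost all rows equal have the same invariant law. □

## 3 Posterior consistency

A failure of identifiability need not trouble a given prior, because the drifts sharing a row with a typical draw might all lie in a null set. In this section we exclude that possibility for a class of Gaussian priors.

### 3.1 Preliminaries and notation

Let $\mathcal X$ be compact, let $x_0$ be an interior point, and let $r\ge0$ be an integer. The prior $\Pi$ is a centred Gaussian measure on $\mathbb B=C^r(\mathcal X)$, whose Cameron–Martin space $\mathbb H$ satisfies

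$$C^{r+1}(\mathcal X)\subset\mathbb H . \tag{15}$$

The inclusion is continuous, by the closed graph theorem. It implies that $\mathbb H$ is dense in $\mathbb B$, so $\Pi$ has full support.

The data are $n$ independent runs of (1), all started at $x_0$, with true drift $b_0$. If each run is recorded at time $\Delta$ only, we denote the posterior by $\Pi_1^n$. If it is recorded at times $\Delta$ and $2\Delta$, we denote the posterior by $\Pi_2^n$.

The law of a one-step run is $p_b=f_b(\cdot|x_0)$. It determines, and is determined by,

$$T(b)=p_b'/p_b .$$

### 3.2 The map from drift to row

**Lemma 3.1.** *We have $T(b)=b+u(b)$, where $u:C^r(\mathcal X)\to C^{r+1}(\mathcal X)$ is continuously Fréchet differentiable.*

*Proof.* Apply Section 2.4 to the string of $g_b$, with $w=0$, and work in the variable $x$. With $B$ the primitive of $b$ vanishing at $\inf\mathcal X$,

$$\psi_\lambda(x)=1+\lambda\int_{\inf\mathcal X}^xe^{-B(y)}\int_{\inf\mathcal X}^ye^{B}\psi_\lambda\ \mathrm dy,$$

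and similarly for $\chi_\lambda$. These equations make sense for complex $b$. On bounded sets of $b$, the $j$th coefficients of their solutions are bounded by $C^j/(2j)!$.

Therefore $\phi_\lambda$ and $\int\phi_\lambda e^B$ are holomorphic in $b$, and are bounded by $Ce^{C\sqrt{|\lambda|}}$ on bounded sets. By Cauchy's estimates, their first two derivatives in $b$ obey bounds of the same form. For real $b$, condition (8) follows, and Lemma 2.4 gives $|\mathcal E(\lambda)|^{-1}\le Ce^{C\sqrt{|\lambda|}}$ on $\Gamma$. We may thus differentiate under the integral in (9). So each $b\mapsto h_j$ is a $C^1$ map into $C(\mathcal X)$.

The map $b\mapsto g_b$ is smooth from $C^r$ to $C^{r+1}$. By induction, the second identity in (12) shows that each $b\mapsto h_j$ is a $C^1$ map into $C^{r+2}$. Finally, $p_b=h_0g_b$ with $h_0>0$, so $u(b)=h_0'/h_0$. □

### 3.3 Null sets

The next lemma is a form of the Sard inequality of Üstünel and Zakai [1997]. We derive it from the following case of the theorem of Ramer [1974].

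*Let $I+u_1$ be a homeomorphism between open subsets of $\mathbb B$. Suppose that $u_1$ is continuously Fréchet differentiable into $\mathbb H$, and that $I+Du_1(b)$ is invertible on $\mathbb H$ for every $b$ in the domain. Then $I+u_1$ and its inverse map $\Pi$-null sets to $\Pi$-null sets.*

Ramer's Hilbert–Schmidt hypothesis is automatic here. The restriction to $\mathbb H$ of a bounded operator $G:\mathbb B\to\mathbb H$ has squared Hilbert–Schmidt norm $\int\|Gb\|_{\mathbb H}^2\,\mathrm d\Pi(b)$.

**Lemma 3.2.** *If $\mathcal N\subset\mathbb B$ is a Borel set with $\Pi(\mathcal N)=0$, then $\Pi(T(\mathcal N))=0$.*

*Proof.* Continuous images of Borel sets are universally measurable. By separability, it is enough to argue near a given $b$.

By Lemma 3.1, $Du(b)$ is compact on $\mathbb B$, so $DT(b)$ is Fredholm of index zero. Since $\mathbb H$ is dense, the range of $DT(b)$ has a finite dimensional complement $V\subset\mathbb H$. Choose a bounded operator $G:\mathbb B\to V$ which maps the kernel of $DT(b)$ bijectively onto $V$. Then $T_1=T+G$ has invertible derivative at $b$, so it is a $C^1$ diffeomorphism near $b$. By (15), $T_1-I$ is $C^1$ into $\mathbb H$, and the derivatives of $T_1$ are invertible on $\mathbb H$ as well. Ramer's theorem shows that $T_1$ maps null sets to null sets.

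Locally, $T=T_2\circ T_1$, where $T_2=I-G\circ T_1^{-1}$. The map $T_2$ sends each coset of $V$ into itself and is $C^1$ there, so it preserves Lebesgue null subsets of these cosets. By the Cameron–Martin theorem and Fubini's theorem, a universally measurable set is $\Pi$-null if and only if it meets $b'+V$ in a Lebesgue null set for $\Pi$-almost every $b'$. Hence $T_2$ also maps null sets to null sets. □

### 3.4 One step and two steps

**Theorem 3.1.** *Let $\mathcal X$ be compact, let $x_0$ be an interior point, and let $\Delta>0$. Let $\Pi$ be a centred Gaussian prior on $C^r(\mathcal X)$ satisfying (15).*

*(i) For every $k\ge2$ and $0<\epsilon<1/2$, there are disjoint compact intervals $J_1,\dots,J_k$ and a set of drifts $b_0$ of positive prior probability for which, almost surely,*

$$\lim_{n\to\infty}\Pi_1^n\Big(b:\int_{J_l}g_b>1-\epsilon\Big)>0\qquad\text{for every }l=1,\dots,k .$$

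*At these drifts, the posterior is inconsistent even for the invariant law in the weak topology.*

*(ii) For $\Pi$-almost every $b_0$, the posterior $\Pi_2^n$ is consistent at $b_0$ in the norm of $C^r(\mathcal X)$.*

*Proof.* (i) Take $p^*$, $\delta$ and $J_l$ from Theorem 2.1, and let $O_l=\{b:\int_{J_l}g_b>1-\epsilon\}$. Let $\mathcal U$ be the set of $\beta\in\mathbb B$ for which the density $p$ with $p'/p=\beta$ satisfies $\sup|p/p^*-1|<\delta$. This set is open and nonempty, so $\Pi(\mathcal U)>0$. By Theorem 2.1,

$$\mathcal U\subset T(O_l)\qquad\text{for each }l. \tag{16}$$

Under the joint law of the drift and the data, $T(b)$ is almost surely a function of the infinite sample. The sample is also conditionally independent of $b$ given $T(b)$. By martingale convergence, for $\Pi$-almost every $b_0$,

$$\Pi_1^n(O_l)\to\gamma_l(T(b_0))\quad\text{a.s.},$$

where $\gamma_l(\beta)$ is a Borel version of $\Pi(O_l\mid T=\beta)$.

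Let $\mathcal N_l=\{\beta\in\mathcal U:\gamma_l(\beta)=0\}$. By the definition of $\gamma_l$, the set $O_l\cap T^{-1}(\mathcal N_l)$ is null. By (16), its image under $T$ is all of $\mathcal N_l$. So $\Pi(\mathcal N_l)=0$, by Lemma 3.2.

The set $\mathcal V=\mathcal U\setminus\bigcup_l\mathcal N_l$ therefore has positive probability. Since $T(T^{-1}(\mathcal V))=\mathcal V$, a second application of Lemma 3.2 gives $\Pi(T^{-1}(\mathcal V))>0$. For almost every $b_0\in T^{-1}(\mathcal V)$, all $k$ limits are positive.

Finally, $g_{b_0}$ gives mass at most $1/2$ to one of $J_1$ and $J_2$. The laws giving mass less than $1-\epsilon$ to that interval form a weak neighbourhood of the true invariant law, and its posterior probability does not tend to one.

(ii) The density $f_b(z|y)f_b(y|x_0)$ determines almost every row of $f_b$, because $f_b(y|x_0)>0$. It therefore determines $g_b$, and hence $b$. The theorem of Doob [1949] now applies: for independent, identically distributed observations and an identifiable measurable model on a Polish parameter space, the posterior is consistent at almost every parameter under the prior. □

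## 4 Illustrations

### 4.1 A finite model

Take $p=p^*$ in Theorem 2.1, and place a prior with positive weights on the smooth drifts $b_1,\dots,b_k$. Every $\tilde d$-neighbourhood of each $f_{b_l}$ contains the whole model. Consistency with respect to $\tilde d$ thus holds before any data are seen, although any two of the invariant laws are at total variation distance greater than $1-2\epsilon$. With one-step runs from $x_0$, the posterior equals the prior for every sample size.

By Corollary 2.1, on the other hand, a small $d$-neighbourhood of $f_{b_l}$ contains no other member of the model. The finite family therefore plays the same role among diffusions as $N(\theta x,1)$ does among general Markov models.

### 4.2 Integrated Brownian motion

On $\mathcal X=[0,1]$, let

$$b(x)=Z_0+Z_1x+\dots+Z_rx^r+(I^rW)(x).$$

Here $I^rW$ is the $r$-fold primitive of a Brownian motion, and the $Z_i$ are independent standard normal variables, independent of $W$. The Cameron–Martin space is the Sobolev space of order $r+1$ [van der Vaart and van Zanten, 2008], so (15) holds. Theorem 3.1 applies for every $r$, every lag and every interior starting point. In particular, the inconsistency is not removed by increasing the order of integration.

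### 4.3 Gradient drifts in several dimensions

Let $b_1,\dots,b_k$ be the smooth drifts of Theorem 2.1 on $\mathbb R$, and adjoin independent Ornstein–Uhlenbeck coordinates. The transition densities and invariant laws factorize. In every dimension, then, there are $k$ smooth gradient drifts with the same law at time $\Delta$ from a given point, and with nearly mutually singular invariant laws. The marginals over time used by Guan et al. [2025] cannot be replaced by a known starting point and one later marginal.

## 5 Discussion

The second step in the definition of $d$ is needed for scalar diffusions, even though the example which motivated it has no counterpart among Ornstein–Uhlenbeck processes. One row can be shared by any finite number of smooth drifts, and it may leave the location of the invariant law undecided among that many disjoint intervals. For the Gaussian priors considered, this happens with positive prior probability.

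The results have some limits. The drifts constructed have several wells, with very different time scales, and we obtain no numerical bound on their size or on the prior probability in Theorem 3.1(i). We show that they are separated by $d$, but not that they are far apart in $d$. The inconsistency concerns runs restarted from a fixed state; a single long trajectory reveals every row and is not subject to it.

Two questions seem natural. The first is whether diffusions with $\tilde d=0$ can have $d$ arbitrarily close to one, as happens in the autoregressive model. The second is whether rows from two different starting points determine the drift, so that a second starting point could replace the second step.
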